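\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}}
\def\e{\mathbf{e}} \def\w{\mathbf{w}} \def\h{\mathbf{h}}
\def\g{\mathbf{g}} \def\uu{\mathbf{u}} \def\vv{\mathbf{v}}
\def\rr{\mathbf{r}} \def\bxi{\boldsymbol{\xi}}
\def\M{\mathbf{M}} \def\OM{\mathbf{\Omega}} \def\D{\mathbf{D}}
\def\I{\mathbf{I}} \def\K{\mathbf{K}} \def\G{\mathbf{G}}
\def\PP{\mathbf{P}} \def\Q{\mathbf{Q}}
\def\R{\mathbb{R}} \def\E{\mathbb{E}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Frame Guarantees for Transform Domain
Iterative Hard Thresholding}
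\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Transform domain iterative hard thresholding (TDIHT) is a greedy method
of Giryes for signals whose coefficients in a frame are sparse. His main
theorem asserts that, with few measurements, it is stable under
adversarial noise and reduces Gaussian noise.

We give a short proof of this theorem. One bilinear inequality for the
iteration matrix controls both the convergence and the model error, so
that projection lemmas, convex bodies and block decompositions of the
coefficients are not needed. The inequality follows at once from the
original restricted isometry condition. It also holds when each dyadic
spectral band of the frame is measured separately. This gives the stated
number of measurements, with the ratio of the frame constants improved to
its logarithm.
\end{abstract}

\end{frontmatter}

\section{Introduction}
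\label{sec:intro}

Sparsity makes it possible to reconstruct a signal $\x\in\R^d$ from
\begin{equation*}
\y=\M\x+\e, \qquad \M\in\R^{m\times d},
\end{equation*}
even when $m$ is much smaller than $d$. The noise $\e$ may be adversarial
or random. In the synthesis model $\x$ is a combination of a few
dictionary atoms, and iterative hard thresholding (IHT) \cite{BD} is among
the simplest recovery methods. In the analysis model \cite{Nam} it is the
vector $\OM\x$ that is sparse, for a given operator
$\OM\in\R^{p\times d}$. Writing $[\cdot]_k$ for the operation that retains
the $k$ entries of largest magnitude, we call
\begin{equation*}
\rr=\OM\x-[\OM\x]_k
\end{equation*}
the model error. We consider frames, that is, operators satisfying
\begin{equation*}
A\norm{\z}_2\le\norm{\OM\z}_2\le B\norm{\z}_2 \qquad (\z\in\R^d)
\end{equation*}
with constants $0<A\le B$. Guarantees for frames usually rest on the
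following property, introduced for $\ell_1$-minimization.

\begin{defn}[D-RIP \cite{CENR}]
The D-RIP constant $\delta_s$ of $\M$ for a given dictionary is the least
$\delta$ such that
$\big|\norm{\M\z}_2^2-\norm{\z}_2^2\big|\le\delta\norm{\z}_2^2$ for every
linear combination $\z$ of at most $s$ atoms.
\end{defn}

Giryes \cite{Giryes} introduced TDIHT as a greedy alternative to
$\ell_1$-minimization. His main theorem \cite[Theorem~1.3]{Giryes} assumes
that $\OM\x$ is $k$-sparse. It states that, for suitable $\M$ with
$m=O(\frac BAk\log(p/k))$ rows, the output $\hat\x$ satisfies
\begin{equation}
\label{eq:original}
\begin{aligned}
\norm{\x-\hat\x}_2&=O\Big(\frac BA\norm{\e}_2+R\Big),\\
\E\norm{\x-\hat\x}_2^2&=O\Big(\frac{B^2}{A^2}k\log(p)\sigma^2+R^2\Big),
\end{aligned}
\end{equation}
for adversarial noise and for white Gaussian noise of variance $\sigma^2$
respectively. The quantity
$R=\frac{1+A}{A^2}\norm{\rr}_2+\frac1{A^2\sqrt k}\norm{\rr}_1$ vanishes
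under the sparsity assumption and is meant for approximately sparse
coefficients.

The proof in \cite{Giryes} follows the vector before thresholding,
restricted to a changing union of supports. It uses projection lemmas for
the D-RIP, an extension of the convex body argument of Needell and Tropp
\cite[Proposition~3.5]{NT}, and a Gaussian estimate from \cite{GE}.

The closest later work is that of Foucart \cite{Foucart}, who analyzes
thresholding algorithms for tight frames and reaches other dictionaries by
adjusting the measurement process. Short general convergence arguments
have also been given by Joundi, Traonmilin and Aujol \cite{JTA} and by
Chen and Maleki \cite{CM}. In \cite{JTA} the model error is multiplied by
an unrestricted operator norm, which is large when $m\ll d$. In the
uniform framework of \cite{CM} it is measured by a sum over sorted blocks
of coefficients, and the corresponding hypothesis has to be verified for
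each problem.

\subsection{Our Contribution}

We work with the matrix $\K=\OM(\I-\M^*\M)\OM^\dag$ and never separate its
two terms. If $\ip{\uu}{\K\vv}$ is small for sparse $\uu$ and $\vv$, then
expanding one square shows that TDIHT contracts. This step is the textbook
one for IHT \cite[Section~6.3]{FR}. The model error is not sparse, but it
enters only through $\ip{\K^*\uu}{\rr}$ with $\uu$ sparse. The same
hypothesis bounds the largest entries of $\K^*\uu$, so H\"older's
inequality disposes of this term. Gaussian noise is handled by the
inequality $s\le\exp(s)$. None of the lemmas of \cite{Giryes} is used, and
the only result we quote is the classical bound on the singular values of
a Gaussian matrix.

The number of measurements needs one further observation. In
\cite{Giryes} it is read off from the condition $\delta_{4k}<A/(2B)$. The
standard estimates for matrices with independent entries then give the
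factor $(B/A)^2$, and for such matrices the factor $B/A$ can indeed be
insufficient (Section~\ref{sec:limits}). We therefore measure separately
the spectral bands on which $\OM$ has condition number at most $2$.
Throughout, $1\le k\le p$ and
\begin{equation*}
L=k\big(1+\log(p/k)\big).
\end{equation*}

\begin{thm}[Guarantees for TDIHT]
\label{thm:main}
For every frame $\OM$ there is a random matrix $\M$, with distribution
depending only on $\OM$ and $k$ and with
$m=O\big((1+\log\frac BA)L\big)$ rows, for which the following holds with
probability at least $1-2\exp(-L)$. For every $\x\in\R^d$ and $t\ge0$, let
$\hat\x^t$ be the $t$-th TDIHT estimate and put
\begin{equation*}
\varepsilon_t=\frac1A\Big(2^{-t}\norm{[\OM\x]_k}_2+6\norm{\rr}_2
+\frac{\norm{\rr}_1}{\sqrt k}\Big).
\end{equation*}
Then for every noise vector $\e$,
\begin{equation}
\label{eq:main_adv}
\norm{\x-\hat\x^t}_2\le5\frac BA\norm{\e}_2+\varepsilon_t,
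\end{equation}
and for $\e\sim N(0,\sigma^2\I)$, with the expectation taken over $\e$,
\begin{equation}
\label{eq:main_gauss}
\E\norm{\x-\hat\x^t}_2^2\le288\frac{B^2}{A^2}L\sigma^2+2\varepsilon_t^2.
\end{equation}
For any one signal fixed before $\M$ is drawn, both bounds hold with the
same probability when $\norm{\rr}_1$ is deleted from $\varepsilon_t$.
\end{thm}

\begin{rem}
This contains \cite[Theorem~1.3]{Giryes}, where $\rr=0$. Indeed,
$1+\log\frac BA\le\frac BA$, and $L=O(k\log p)$ for $p\ge2$. Also
$L=O(k\log(p/k))$ for $k\le p/2$; for larger $k$ the original count has to
be read with $L$, since $\log(p/k)$ vanishes at $k=p$. As in
\cite{Giryes}, the output is taken after enough iterations. The term with
$2^{-t}$ is absorbed by the noise term once $2^{-t}\norm{[\OM\x]_k}_2$
falls below $B\norm{\e}_2$ or $B\sigma$, and it tends to zero in any case.
\end{rem}

\begin{rem}
\label{rem:tail}
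When $\rr\ne0$, the last assertion gives \eqref{eq:original} for each
given signal, because $\norm{\rr}_2/A\le R$. If the frame is scaled so
that $A\le1$, which does not affect $\hat\x^t$, then one matrix gives
\eqref{eq:original} for all signals at once. Without a restriction on $A$
that uniform statement is false; see Section~\ref{sec:limits}.
\end{rem}

\subsection{Organization}

Section~\ref{sec:notation} collects notation and two elementary
inequalities. Section~\ref{sec:alg} recalls the algorithm and states our
hypothesis on $\M$. The guarantees are proved in
Section~\ref{sec:guarantees}, and Section~\ref{sec:conc} has closing
comments. The appendix checks the hypothesis for the random matrix.

\section{Notations and Preliminaries}
\label{sec:notation}

Our conventions are these.
\begin{itemize}
\item A vector is $s$-sparse if it has at most $s$ non-zero entries. Ties
in $[\cdot]_s$ go to the smaller index, and $[\g]_s=\g$ for $s\ge p$. Thus
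$[\g]_s$ is a nearest $s$-sparse vector to $\g$, and
$\ip{\uu}{\g}\le\norm{\uu}_2\norm{[\g]_s}_2$ for $s$-sparse $\uu$.
\item $\D=\OM^\dag$ is the pseudo-inverse, so $\D\OM=\I$ and
$\norm{\D}_2\le1/A$.
\item $\w=[\OM\x]_k$, so that $\OM\x=\w+\rr$.
\item $\bxi=\OM\M^*\e$ is the noise in the transform domain, and
$\nu=\norm{[\bxi]_{2k}}_2$.
\end{itemize}

Suppose that $\big|\norm{\G\z}_2^2-\norm{\z}_2^2\big|\le
\delta\norm{\z}_2^2$ on a subspace $V$. Then the symmetric form
$\ip{\z}{(\I-\G^*\G)\z'}$ on $V$ has its eigenvalues in $[-\delta,\delta]$,
so
\begin{equation}
\label{eq:polar}
\abs{\ip{\z}{(\I-\G^*\G)\z'}}\le\delta\norm{\z}_2\norm{\z'}_2
\qquad(\z,\z'\in V).
\end{equation}

Next, for any $\g\in\R^p$ the entries of $\g-[\g]_k$ have magnitude at
most $\norm{[\g]_k}_2/\sqrt k$. H\"older's inequality, applied to $[\g]_k$
and to $\g-[\g]_k$, gives
\begin{equation}
\label{eq:holder}
\abs{\ip{\g}{\rr}}\le\norm{[\g]_k}_2
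\Big(\norm{\rr}_2+\frac{\norm{\rr}_1}{\sqrt k}\Big).
\end{equation}
This splitting is familiar from interpolation of norms (see, e.g.,
\cite{MS}), and \eqref{eq:holder} is a dual form of
\cite[Proposition~3.5]{NT}.

\section{Transform Domain Iterative Hard Thresholding}
\label{sec:alg}

The guarantees of \cite{Giryes} concern TDIHT with unit step size and
$\D=\OM^\dag$. It starts from $\hat\w^0=0$, $\hat\x^0=0$ and computes
\begin{equation*}
\w_g^t=\OM\big(\hat\x^{t-1}+\M^*(\y-\M\hat\x^{t-1})\big),\qquad
\hat\w^t=[\w_g^t]_k,\qquad \hat\x^t=\D\hat\w^t.
\end{equation*}
Put $\h^t=\hat\w^t-\w$ and $\K=\OM(\I-\M^*\M)\D$. Substituting
$\y=\M\x+\e$ gives
$\w_g^t=\OM\x+\OM(\I-\M^*\M)(\hat\x^{t-1}-\x)+\bxi$. Since
$\x=\D(\w+\rr)$, we obtain
\begin{equation}
\label{eq:identity}
\hat\x^t-\x=\D(\h^t-\rr),\qquad
\w_g^t-\w=\K(\h^{t-1}-\rr)+\rr+\bxi.
\end{equation}
This suggests the following hypothesis. Its first part is a form of the
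restricted biorthogonality property of Lee, Bresler and Junge \cite{LBJ},
applied to $\I-\K$.

\begin{defn}[Adapted matrix]
\label{def:adapted}
We call $\M$ $(\rho,\beta)$-adapted if
\begin{align}
2\abs{\ip{\uu}{\K\vv}}&\le\rho\norm{\uu}_2\norm{\vv}_2,\label{eq:C1}\\
\norm{\M\OM^*\uu}_2&\le\beta\norm{\uu}_2\label{eq:C2}
\end{align}
whenever $\uu$ is supported in $T_0\cup T_1$ and $\vv$ in $T_0\cup T_2$,
for some sets $T_0,T_1,T_2\subseteq\{1,\dots,p\}$ of size $k$.
\end{defn}

In particular, $\uu$ may be any $2k$-sparse vector and $\vv$ any
$k$-sparse vector.

\section{Frame Guarantees}
\label{sec:guarantees}

We first treat an arbitrary noise vector.

\begin{thm}[Stability]
\label{thm:stable}
Let $\M$ be $(\rho,\beta)$-adapted with $\rho<1$, and put
\begin{equation*}
\varepsilon_t(\rho)=\frac1A\Big(\rho^t\norm{\w}_2
+\frac{3\norm{\rr}_2+\rho\norm{\rr}_1/\sqrt k}{1-\rho}\Big).
\end{equation*}
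Then for all $\x$, $\e$ and $t\ge0$,
\begin{equation}
\label{eq:stable}
\norm{\x-\hat\x^t}_2\le\varepsilon_t(\rho)+\frac{2\nu}{A(1-\rho)}
\le\varepsilon_t(\rho)+\frac{2\beta\norm{\e}_2}{A(1-\rho)}.
\end{equation}
If \eqref{eq:C1} also holds for $\vv=\rr$ and all $2k$-sparse $\uu$, then
$\norm{\rr}_1$ may be deleted from $\varepsilon_t(\rho)$.
\end{thm}

\begin{proof}
As $\w$ is $k$-sparse,
$\norm{\w_g^t-\w-\h^t}_2\le\norm{\w_g^t-\w}_2$. Squaring and using
\eqref{eq:identity} gives
\begin{equation*}
\norm{\h^t}_2^2\le2\ip{\h^t}{\K\h^{t-1}}-2\ip{\K^*\h^t}{\rr}
+2\ip{\h^t}{\rr+\bxi}.
\end{equation*}
The first term is at most $\rho\norm{\h^t}_2\norm{\h^{t-1}}_2$, by
\eqref{eq:C1} with $T_0,T_1,T_2$ containing the supports of
$\w,\hat\w^t,\hat\w^{t-1}$. Taking $\uu=\h^t$ and $\vv=[\K^*\h^t]_k$ in
\eqref{eq:C1} gives $2\norm{[\K^*\h^t]_k}_2\le\rho\norm{\h^t}_2$. By
\eqref{eq:holder}, the second term is therefore at most
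$\rho\norm{\h^t}_2(\norm{\rr}_2+\norm{\rr}_1/\sqrt k)$. Under the
additional hypothesis it is at most $\rho\norm{\h^t}_2\norm{\rr}_2$. The
third term is at most $2\norm{\h^t}_2(\norm{\rr}_2+\nu)$, because $\h^t$
is $2k$-sparse. Hence
\begin{equation*}
\norm{\h^t}_2\le\rho\norm{\h^{t-1}}_2+2\nu+(2+\rho)\norm{\rr}_2
+\rho\norm{\rr}_1/\sqrt k.
\end{equation*}
Iterate from $\h^0=-\w$, and use
$A\norm{\x-\hat\x^t}_2\le\norm{\h^t}_2+\norm{\rr}_2$, which follows from
\eqref{eq:identity}. This proves the first inequality in
\eqref{eq:stable}. The second follows from
$\nu^2=\ip{\M\OM^*[\bxi]_{2k}}{\e}\le\beta\nu\norm{\e}_2$.
\end{proof}

For Gaussian noise it remains to average $\nu^2$. We use an exponential
moment, as is standard for Gaussian order statistics (compare \cite{BLT}).

\begin{thm}[Denoising]
\label{thm:gauss}
In the setting of Theorem~\ref{thm:stable}, let $\e\sim N(0,\sigma^2\I)$.
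Then, with either form of $\varepsilon_t(\rho)$,
\begin{equation*}
\E\norm{\x-\hat\x^t}_2^2\le2\varepsilon_t(\rho)^2
+\frac{64\beta^2}{A^2(1-\rho)^2}L\sigma^2.
\end{equation*}
\end{thm}

\begin{proof}
By \eqref{eq:C2}, each entry $\xi_i$ is a centered Gaussian of variance at
most $\beta^2\sigma^2$, and we may assume $\beta\sigma>0$. Thus
$X_i=\xi_i^2/(4\beta^2\sigma^2)$ satisfies $\E\exp(X_i)\le\sqrt2$. The
inequality $s\le\exp(s)$ at $s=X_i-\log(p/k)$ reads
$X_i\le\log(p/k)+\frac kp\exp(X_i)$. Summing over the at most $2k$ entries
that make up $\nu$, we get
\begin{equation*}
\frac{\E\nu^2}{4\beta^2\sigma^2}\le2k\log(p/k)
+\frac kp\sum_{i=1}^p\E\exp(X_i)\le2L.
\end{equation*}
Now square the first inequality in \eqref{eq:stable}, using
$(a+b)^2\le2a^2+2b^2$.
\end{proof}

\subsection{Measurement Matrices}

The two theorems apply under exactly the D-RIP condition of
\cite[Theorems~4.1 and~4.4]{Giryes}, and give the same rate $\rho$.

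\begin{lem}
\label{lem:drip}
Let $\delta_s$ be the D-RIP constants of $\M$ for the dictionary
$[\D,\OM^*]$. Then $\M$ is $(\rho,\beta)$-adapted with
$\rho=2\delta_{ak}B/A$ and $\beta=B\sqrt{1+\delta_{2k}}$, where $a=4$ in
general and $a=3$ if the frame is tight.
\end{lem}

\begin{proof}
The vectors $\OM^*\uu$ and $\D\vv$ have norms at most $B\norm{\uu}_2$ and
$\norm{\vv}_2/A$. Each uses at most $2k$ atoms, which gives
\eqref{eq:C2}. For a tight frame $\D$ is a multiple of $\OM^*$, so together
they use at most $3k$ atoms. Now \eqref{eq:C1} follows from
\eqref{eq:polar} with $\G=\M$.
\end{proof}

The ratio $B/A$ arose because $\OM^*$ and $\D$ are large on different
parts of the spectrum. We remove it by preventing $\M^*\M$ from mixing
these parts. Sort the singular values of $\OM$ into the bands
$[2^j\alpha,2^{j+1}\alpha)$, $j\ge0$, where $\alpha\ge A$ is the smallest
of them. The number $J$ of non-empty bands is at most $1+\log_2(B/A)$. For
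each such band, let $\PP_j$ be the orthogonal projection onto the span of
its right singular vectors. Let $\G\in\R^{n\times d}$ have independent
$N(0,1/n)$ entries, where $n=\lceil10^4L\rceil$, and define
\begin{equation}
\label{eq:design}
\M\z=(\G\PP_j\z)_j\in\R^{Jn}.
\end{equation}
Adjusting the measurements to the dictionary is an idea found in
\cite{Foucart}, and measuring scale by scale goes back to multiscale
compressed sensing \cite{TD}.

\begin{lem}
\label{lem:bands}
Fix $\rr\in\R^p$. With probability at least $1-2\exp(-L)$, the matrix
\eqref{eq:design} is $(\frac12,B\sqrt{9/8})$-adapted, and \eqref{eq:C1}
with $\rho=\frac12$ also holds for $\vv=\rr$ and all $2k$-sparse $\uu$.
\end{lem}

The proof, a union bound followed by the Cauchy--Schwarz inequality, is in
\ref{app:bands}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the matrix \eqref{eq:design}, which has
$Jn=O((1+\log\frac BA)L)$ rows. Apply Lemma~\ref{lem:bands} to the zero
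vector or, for the last assertion, to the model error of the fixed signal.
Theorems~\ref{thm:stable} and~\ref{thm:gauss} with $\rho=\frac12$ and
$\beta^2=\frac98B^2$ give \eqref{eq:main_adv} and \eqref{eq:main_gauss}.
\end{proof}

\subsection{Limits of the Result}
\label{sec:limits}

Two examples, not needed for the proof, explain the form of
Theorem~\ref{thm:main}. In both of them $\e=0$.

First, independent sub-Gaussian entries do not suffice for a count that is
linear in $B/A$. Take $\OM=\operatorname{diag}(1,B)$, $A=k=1$ and
$\x=(1,0)$, and let the entries of $\M$ be independent random signs
divided by $\sqrt m$. The inner product $c$ of its two columns is an
average of $m$ independent signs. If $\hat\x^{t-1}=(0,b)$, then
$\w_g^t=(1-bc,Bc)$. So when $\abs{c}>1/B$ we have $\hat\x^t=(0,c)$ for all
$t\ge1$, and recovery fails. The probability that $\abs{c}\le1/B$ is
$O(\sqrt m/B+1/\sqrt m)$, which tends to zero when $B\to\infty$ and $m$ is
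proportional to $B$.

Second, for large $A$ the bound \eqref{eq:original} cannot hold for all
non-sparse signals with a single matrix. The argument is that of Cohen,
Dahmen and DeVore \cite{CDD}, who also studied the remedy of fixing the
signal first. Take $\OM=\sqrt d\,\I$, $A=B=\sqrt d$, and any $\M$ with
$m<d$. The orthogonal projection onto $\ker\M$ has trace at least $d-m$.
Hence, for some $i$, its $i$-th column $\x$ satisfies
$x_i=\norm{\x}_2^2\ge1-m/d$. Then
\begin{equation*}
R\le3\norm{\x-[\x]_k}_2\le3\big(\norm{\x}_2^2-x_i^2\big)^{1/2}
\le3\sqrt{m/d}\,\norm{\x}_2.
\end{equation*}
But $\y=0$, so TDIHT returns zero. An error of $O(R)$ thus forces $m$ to
be of order $d$.

\section{Conclusion}
\label{sec:conc}

The guarantees for TDIHT follow from one expansion of a square, once the
matrix $\K$ is kept whole and the model error is estimated through $\K^*$.
The argument covers every matrix allowed by the D-RIP condition of
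\cite{Giryes}. It also covers the matrix \eqref{eq:design}, whose number
of rows grows only logarithmically with $B/A$. That matrix requires the
spectral projections of $\OM^*\OM$, and for a tight frame it is an
ordinary Gaussian matrix. We have not optimized the numerical constants.

\appendix
\section{Proof of Lemma~\ref{lem:bands}}
\label{app:bands}

We use the following form of \cite[Theorem~II.13]{DS}. If $V$ is a fixed
subspace of dimension $s\le n$ and $\tau>0$, then with probability at
least $1-2\exp(-\tau^2/2)$,
\begin{equation*}
\big|\norm{\G\z}_2-\norm{\z}_2\big|
\le\frac{\sqrt s+\tau}{\sqrt n}\norm{\z}_2\qquad(\z\in V).
\end{equation*}

For each non-empty band $j$ and all sets $T_0,T_1,T_2$ of size $k$,
consider the span of $\PP_j\D\rr$ and of the vectors $\PP_j\OM^*\uu$ and
$\PP_j\D\vv$, with $\uu,\vv$ as in Definition~\ref{def:adapted}. Its
dimension is at most $4k+1\le5L$. Since $J\le p\le\exp(L)$ and
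$\binom pk\le\exp(L)$, there are at most $\exp(4L)$ such subspaces. Take
$\tau=\sqrt{10L}$, so that $(\sqrt s+\tau)/\sqrt n\le0.054$. By the usual
union bound \cite{BDDW}, with probability at least $1-2\exp(-L)$ we have
$\big|\norm{\G\z}_2^2-\norm{\z}_2^2\big|\le\frac18\norm{\z}_2^2$ on all of
them.

Assume this event, and let $\uu,\vv$ be as in
Definition~\ref{def:adapted}, allowing also $\vv=\rr$. As
$\sum_j\PP_j=\I$,
\begin{equation*}
\norm{\M\OM^*\uu}_2^2=\sum_j\norm{\G\PP_j\OM^*\uu}_2^2
\le\tfrac98\norm{\OM^*\uu}_2^2\le\tfrac98B^2\norm{\uu}_2^2,
\end{equation*}
which is \eqref{eq:C2}. Let $\Q_j$ be the orthogonal projection onto the
span of the left singular vectors of band $j$. The singular value
decomposition gives
\begin{equation*}
\norm{\PP_j\OM^*\uu}_2\le2^{j+1}\alpha\norm{\Q_j\uu}_2,\qquad
\norm{\PP_j\D\vv}_2\le(2^j\alpha)^{-1}\norm{\Q_j\vv}_2.
\end{equation*}
We have $\I-\M^*\M=\sum_j\PP_j(\I-\G^*\G)\PP_j$, and the $\Q_j$ have
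orthogonal ranges. By \eqref{eq:polar} and the Cauchy--Schwarz inequality,
\begin{align*}
\abs{\ip{\uu}{\K\vv}}
&\le\frac18\sum_j\norm{\PP_j\OM^*\uu}_2\norm{\PP_j\D\vv}_2\\
&\le\frac14\sum_j\norm{\Q_j\uu}_2\norm{\Q_j\vv}_2
\le\frac14\norm{\uu}_2\norm{\vv}_2.
\end{align*}
This is \eqref{eq:C1} with $\rho=\frac12$. \qed

\end{document}
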